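\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\hat}{\widehat}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Testing convexity of a discrete distribution\\
with finite-sample level and minimax power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We calibrate the least-squares test of convexity of a probability mass function on $\NN$ so that its level is guaranteed for every sample size and every support, finite or infinite. The calibration is asymptotically exact. The test attains the minimax separation rate in $\ell_2$ up to logarithmic factors and, for spread-out distributions, the minimax power with its exact constant.
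\end{abstract}

\section{The testing problem}\label{sec: pb}

Convexity of a probability mass function (pmf) is the assumption behind the estimator of \cite{DHKR13} and the species richness method of \cite{DHKR15}. To check it, \cite{BDK18} proposed two calibrations of a least-squares statistic. They proved that the type I error is asymptotically at most $\alpha$ at each fixed convex pmf with finite support. \cite{GH18} and \cite{BD24} proved results of the same kind for $k$-monotonicity, also with a fixed finite support, and the latter paper leaves open the separation achieved by least-squares tests. For general convex cones, \cite{FS21} control the level uniformly but asymptotically, assuming a Gaussian strong approximation. Non-asymptotic guarantees exist for shape testers on a known finite domain, see \cite{ADK15} and \cite{CDGR18}, and for the e-value tests of monotonicity and unimodality of \cite{WR26}. Those tests are not designed to reach the nominal level. We show here that, for convexity, a single test can have a guaranteed level at every sample size, be asymptotically exact and have minimax power, with no assumption on the support.

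Let $X_1,\dots,X_n$ be i.i.d.\ with an arbitrary pmf $p_0$ on $\NN=\{0,1,\dots\}$, and let $p_n$ be their empirical pmf. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $\ell_2(\NN)$, and $\Delta f(k)=f(k+1)-2f(k)+f(k-1)$. Let $\K$ be the closed convex cone of all $f\in\ell_2(\NN)$ with $\Delta f(k)\ge0$ for every $k\ge1$, and let $\C$ be the set of pmf's in $\K$. The hypotheses are
$$H_0:\ p_0\in\C\qquad\mbox{and}\qquad H_1:\ p_0\notin\C.$$
Denote by $\Pi$ the projection onto $\K$, and put $d(u)=\|u-\Pi u\|$. By \citet[Theorem 1]{DHKR13}, the least-squares estimator $\hat p_n=\Pi p_n$ always belongs to $\C$ and has a finite support. We keep the statistic of \cite{BDK18},
$$T_n=\sqrt n\,\|p_n-\hat p_n\|=\sqrt n\,d(p_n),$$
and change only the critical value.

Section \ref{sec: calib} defines the critical value and deals with the level. Section \ref{sec: power} deals with the power. Section \ref{sec: comp} shows that nothing is lost asymptotically in the setting of \cite{BDK18}, and that a power of $n$ is gained on large supports. The calibration uses no limiting distribution. It rests on a direct comparison of the laws of the statistic under two convex pmf's. For a pmf $q$, let $q_n$ be the empirical pmf of $n$ independent draws from $q$, and set
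$$W_q=\sqrt n(q_n-q),\qquad U_n(q,\kappa)=d(W_q+\kappa q)^2\quad(\kappa\ge0).$$
Thus $T_n^2=U_n(p_0,\sqrt n)$. Since $d(u+f)\le d(u)$ for $f\in\K$, we have
\begin{equation}\label{eq: mono}
U_n(q,\sqrt n)\le U_n(q,\kappa)\le\|W_q\|^2\qquad\mbox{for } q\in\C \mbox{ and } 0\le\kappa\le\sqrt n.
\end{equation}
The use of this monotonicity for calibration is due to \cite{FS21}. Our comparison, whose constant depends neither on $n$ nor on the supports, is as follows.

\begin{theorem}\label{theo: stab}
For all $p,q\in\C$ and $n\ge1$, the samples from $p$ and $q$ can be coupled so that, for every $\kappa\ge1$,
$$\EE\,|U_n(p,\kappa)-U_n(q,\kappa)|\le20\,\kappa^2\big(\|p-q\|\,\max\{\|p\|,\|q\|\}\big)^{1/2}.$$
\end{theorem}

\section{Calibrating by resampling from the convex estimator}\label{sec: calib}

Fix $\alpha\in(0,1)$. The $(1-a)$-quantile of a random variable $U$ is the smallest $c$ with $\PP(U>c)\le a$. The effective sample size in our problem turns out to be $n\|p_0\|$, and we begin with confidence bounds for it. For $x\ge0$ put
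$$\kappa(x)=\log\max\{e,x\},\qquad r(x)=\big(6x\kappa(x)/\alpha\big)^{1/2}.$$
Let $N_-$ and $N_+$ be the smallest and the largest $x\in[0,n]$ with $\big|x-n\|\hat p_n\|\big|\le r(x)$, and set
$$\kappa_n=\kappa(N_-),\qquad\alpha_n=\alpha\Big(1-\frac2{3\kappa_n}\Big),\qquad
\mu_n=\frac{72\,\kappa_n^3}{\alpha n}\big(N_+^3\,r(N_+)\big)^{1/4}.$$
Note that $1\le\kappa_n\le\sqrt n$. Let $c_n^*$ be the $(1-\alpha_n)$-quantile of $U_n(\hat p_n,\kappa_n)$ given the data, that is, when a new sample of size $n$ is drawn from $\hat p_n$. We reject $H_0$ when $T_n>t_{\alpha,n}$, where $t_{\alpha,n}\ge 0$ is defined by
\begin{equation}\label{eq: t}
t_{\alpha,n}^2=\min\Big\{c_n^*+\mu_n,\ 1+\sqrt{3/\alpha}\;N_+/n\Big\}.
\end{equation}
No knot is estimated, and no tuning sequence is left to the user. The main result of the section is the following.

\begin{theorem}\label{theo: level}
For every $n\ge1$ and every convex pmf $p_0$ on $\NN$, we have $\PP(T_n>t_{\alpha,n})\le\alpha$.
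\end{theorem}

The second term in \eqref{eq: t} alone would give a valid but conservative test. The first term makes the bound asymptotically tight. Let $\mathcal T_s(k)=2(s-k)_+/\{s(s+1)\}$ be the triangular pmf with $s$ support points.

\begin{theorem}\label{theo: exact}
Let $\alpha<1/2$. Then $\PP(T_n>t_{\alpha,n})\to\alpha$ in each of the following cases.
\begin{itemize}
\item[(i)] The pmf $p_0\in\C$ is fixed, with finite or infinite support, and there is $k\ge1$ such that $p_0(k)>0$ and $\Delta p_0(k)=0$.
\item[(ii)] $p_0=\mathcal T_{s_n}$, where $s_n\ge2$ is any sequence with $s_n=o(n^2)$.
\end{itemize}
\end{theorem}

Case (i) covers every convex pmf that is not strictly convex on its support. In case (ii) the support may be much larger than the sample.

The quantile $c_n^*$ can be simulated with one convex least-squares fit per replication; the theorems refer to its exact value. The constant in $\mu_n$ is crude and $\mu_n$ decreases slowly, so at usual sample sizes the minimum in \eqref{eq: t} is the second term. The margin $\mu_n$ is the price of simulating under a single pmf, and it can be avoided by a much heavier computation. Let $Av(k)=(k+1)^{-1}\sum_{j\le k}v(j)$ be the averaging operator, and define
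\begin{equation}\label{eq: R}
\mathcal R_n=\big\{q\in\C:\ n\|A(p_n-q)\|\le r(n\|q\|)\big\},\qquad\beta_n(q)=\frac{\alpha}{3\kappa(n\|q\|)}.
\end{equation}
Let $c_n(q)$ be the $(1-\alpha+\beta_n(q))$-quantile of $U_n(q,\sqrt n)$. We will prove that, for every sample,
\begin{equation}\label{eq: sandwich}
\sup_{q\in\mathcal R_n}c_n(q)\le t_{\alpha,n}^2,
\end{equation}
with $\sup\emptyset=0$. The left-hand side maximizes over a confidence set, in the manner of \cite{BB94}. All our results on the test remain true, with the same proofs, if $t_{\alpha,n}^2$ is replaced by any statistic lying between the two sides of \eqref{eq: sandwich}.

\section{Power under the least favorable alternatives}\label{sec: power}

As the support is arbitrary, we measure the spread of a pmf by its largest probability. For $h\in(0,1]$ and $\rho>0$, let
$$\mathcal P(h,\rho)=\{p\mbox{ a pmf on }\NN:\ \|p\|_\infty\le h,\ d(p)\ge\rho\}.$$
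Here $1/h$ plays the role of a number of categories, and $h=1$ is no restriction. Let $\pi_n(h,\rho)$ be the infimum over $\mathcal P(h,\rho)$ of the power of our test. Let $\pi_n^*(h,\rho)$ be the supremum of this infimum over all tests of $H_0$ with level $\alpha$, including randomized tests and tests that know $h$ and $\rho$. By Theorem \ref{theo: level}, $\pi_n\le\pi_n^*$. We write $\Phi$ for the standard Gaussian distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. In limit statements $h$ and $\rho$ depend on $n$, and $a\ll b$ means $a/b\to0$.

\begin{theorem}\label{theo: rate}
\begin{itemize}
\item[(i)] For each $\gamma\in(0,1)$ there is $C=C(\alpha,\gamma)$ such that, for all $n\ge2$ and $h\in[n^{-2},1]$, we have $\pi_n(h,\rho)\ge1-\gamma$ whenever
$$n\rho^2\ge C\Big(\sqrt h+\min\big\{1,\,hn^{1/5}(\log n)^2\big\}\Big).$$
\item[(ii)] If $n^{-2}\ll h\ll1$ and $n\rho^2/\sqrt h\to x\in[0,\infty)$, then
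$\limsup\pi_n^*(h,\rho)\le\Phi(\sqrt3\,x/2-z_\alpha)$.
\item[(iii)] If $n\rho^2\le\min\{1,hn^{1/5}\}(\log n)^{-5}$, then $\pi_n^*(h,\rho)\to\alpha$.
\end{itemize}
\end{theorem}

Hence, up to logarithmic factors, the squared minimax separation is
$$\rho^2\approx\begin{cases}
\sqrt h/n&\mbox{if }n^{-2}\ll h\le n^{-2/5},\\
h\,n^{-4/5}&\mbox{if }n^{-2/5}\le h\le n^{-1/5},\\
1/n&\mbox{if }n^{-1/5}\le h\le1,
\end{cases}$$
and our test attains it without knowing $h$. In the first regime it loses neither a logarithm nor a constant.

\begin{theorem}\label{theo: sharp}
If $n^{-2}\ll h\ll n^{-2/5}(\log n)^{-4}$ and $n\rho^2/\sqrt h\to x\in(0,\infty)$, then
$$\lim_{n\to\infty}\pi_n(h,\rho)=\lim_{n\to\infty}\pi_n^*(h,\rho)=\Phi\Big(\frac{\sqrt3}2\,x-z_\alpha\Big).$$
\end{theorem}

By Theorem \ref{theo: rate}(iii), the exponent $2/5$ cannot be lowered. The constant $\sqrt3/2$ comes from the triangular pmf, whose perturbations are the least favorable alternatives. The closest exact result we know of is that of \cite{K23}, for the simple hypothesis of uniformity. We do not determine the exact logarithmic factors in the other two regimes.

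\section{Comparison with the Gaussian calibrations}\label{sec: comp}

We recall the two tests of \cite{BDK18}. Let $S_n=\max_iX_i$. Given the data, let $g_n$ be a centered Gaussian vector indexed by $\{0,\dots,S_n+1\}$, with covariance $\Gamma_n=\mathrm{diag}(p_n)-p_np_n^T$. Let $\K_n$ be the set of vectors $g$ such that $\Delta g(k)\ge0$ at all $k\in\{1,\dots,S_n\}$ with $\Delta\hat p_n(k)\le v_n$. On the scale of $T_n$, their critical value is the conditional $(1-\alpha)$-quantile of the distance from $g_n$ to $\K_n$. The first test uses a sequence $n^{-1/2}\ll v_n\ll1$, and the second amounts to $v_n=\infty$.

\begin{theorem}\label{theo: comp}
Let $\alpha<1/2$.
\begin{itemize}
\item[(i)] Let $p_0\in\C$ be fixed, with finite support. Our test and the first Gaussian test take the same decision with probability tending to one, under $p_0$ and under any contiguous sequence of alternatives.
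\item[(ii)] Let $p_0$ depend on $n$, with $\|p_0\|_\infty\ll1/n$ and $n\,d(p_0)^2\ll n^{-1/2}$. The rejection probability of both Gaussian tests tends to zero.
\end{itemize}
\end{theorem}

By (i), the finite-sample guarantee costs no local asymptotic power. To illustrate (ii), suppose that $\|p_0\|_\infty\le n^{-3/2}$ and $n^{-3/4}\ll n\,d(p_0)^2\ll n^{-1/2}$. The power of both Gaussian tests then tends to zero, whereas ours tends to one by Theorem \ref{theo: rate}(i).

\section{Proofs}

The letters $C$ and $c$ denote positive absolute constants, and $C_\alpha$ a constant that depends only on $\alpha$. Their values may change from line to line. We use the following standard properties of the projection onto a closed convex cone, where $f\in\K$:
\begin{gather}
\|\Pi u\|=\sup\{\ip gu:\ g\in\K,\ \|g\|\le1\},\qquad d(u)^2=\|u\|^2-\|\Pi u\|^2,\label{eq: cone1}\\
\ip{u-\Pi u}{f-\Pi u}\le0,\qquad\|\Pi u-\Pi v\|^2\le\ip{\Pi u-\Pi v}{u-v}.\label{eq: cone2}
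\end{gather}
Every $f\in\K$ is non-negative and non-increasing, and has the representation \citep{DHKR13}
\begin{equation}\label{eq: mixture}
f=\sum_{s\ge1}\Delta f(s)\,\varphi_s,\qquad\varphi_s(k)=(s-k)_+.
\end{equation}
For any pmf $p_0$ we have $\sum_k\Pi p_0(k)\le1$. This follows from Fatou's lemma, since $\Pi p_0$ is the almost sure limit of the pmf's $\hat p_n$.

Let $e_j$ be the unit mass at $j$, and $\omega(j)=\|Ae_j\|^2=\sum_{k\ge j}(k+1)^{-2}$. Then $\omega(0)=\pi^2/6$ and $\omega(j)\le(j+1/2)^{-1}$, so that $\|\omega\|^2\le(\pi^2/6)^2+1<4$. We say that a random summable sequence $V$ is \emph{dominated} by a non-negative summable sequence $a$ if $\EE\ip Vg^2\le\sum_ka(k)g(k)^2$ for all $g\in\ell_2$. In that case,
\begin{equation}\label{eq: dom}
\EE\|AV\|^2\le\ip a\omega\le2\|a\|.
\end{equation}
For every pmf $q$, the sequence $W_q$ is dominated by $q$.

\subsection{Preparatory lemmas}

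\begin{lemma}\label{lem: hardy}
Let $f\in\K$, $u\in\ell_2$ and $v\in\ell_1$. Then
\begin{gather}
\sum_{k\ge0}(k+1)^2\big(f(k)-f(k+1)\big)^2\le\|f\|^2,\qquad|\ip fv|\le\|f\|\,\|Av\|,\label{eq: hardy}\\
\big|\|\Pi(u+v)\|-\|\Pi u\|\big|\le\|Av\|,\qquad
\|\Pi(u+v)-\Pi u\|^2\le\big(\|\Pi(u+v)\|+\|\Pi u\|\big)\|Av\|.\label{eq: pert}
\end{gather}
\end{lemma}

\noindent\textbf{Proof:} Expand both sides of the first inequality with \eqref{eq: mixture}, whose coefficients are non-negative. As $\varphi_s(k)-\varphi_s(k+1)=\one_{\{k<s\}}$, it is enough to note that, for $s\le t$,
$$\sum_{k<s}(k+1)^2=\sum_{k<s}(s-k)^2\le\ip{\varphi_s}{\varphi_t}.$$
Summation by parts gives $\ip fv=\sum_k(k+1)(f(k)-f(k+1))\,Av(k)$, so the second inequality follows from the Cauchy--Schwarz inequality. Inserting it in the first identity of \eqref{eq: cone1} and in the second inequality of \eqref{eq: cone2} gives \eqref{eq: pert}. \hfill$\Box$

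\begin{lemma}\label{lem: pieces}
Let $V$ be dominated by a pmf bounded by $h\le1$, and let $\NN$ be partitioned into $m$ intervals. There is a random variable $\zeta\ge0$ with $\EE\zeta^2\le Cmh\log(e/h)$ such that $\ip Vg\le\zeta\|g\|$ for all $g\in\ell_2$ that are convex on each interval. In particular, $\|V-g\|^2\ge\|V\|^2-\zeta^2$ for all such $g$.
\end{lemma}

\noindent\textbf{Proof:} Let $I$ be a finite interval of the partition, and $\|g\|_I$ the norm of $g$ on $I$. Let $j$ be a point where $g$ attains its minimum $y$ on $I$. We claim that $|y|\sqrt{|I|}\le6\|g\|_I$. This is clear if $y\ge0$. Otherwise, assume by symmetry that $I$ has $l\ge(|I|-1)/2$ points to the right of $j$. Convexity gives $|y|\le2|g(j+i)|+|g(j+2i)|$ for all integers $0\le i\le l/2$. There are at least $|I|/4$ such integers, and taking Euclidean norms over $i$ proves the claim. It follows that $\|g-y\|_I\le7\|g\|_I$.

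On $I$, write $g=y+g_1+g_2$, where $g_1$ and $g_2$ are the parts of $g-y$ to the left and to the right of $j$. When read from the left end of $I$ and completed with zeros, $g_1$ belongs to $\K$. So does $g_2$ when read from the right end. Let $V_1$ and $V_2$ be the restriction of $V$ to $I$, read in these two ways. By \eqref{eq: hardy},
$$\sum_{k\in I}V(k)g(k)\le\zeta_I\|g\|_I,\qquad
\zeta_I=7\Big(|I|^{-1/2}\Big|\sum_{k\in I}V(k)\Big|+\|AV_1\|+\|AV_2\|\Big).$$
On the infinite interval, $g$ is a translate of an element of $\K$, and we take $\zeta_I=\|AV_1\|$.

Each $V_i$ is dominated by a sequence $a\le h$ whose sum is at most one. Splitting $\ip a\omega$ at the index $1/h$ gives $\EE\|AV_i\|^2\le4h\log(e/h)$. Moreover, $\EE(\sum_{k\in I}V(k))^2\le h|I|$. Hence $\zeta=(\sum_I\zeta_I^2)^{1/2}$ has the required properties. \hfill$\Box$

\begin{lemma}\label{lem: norm}
Let $q$ be a pmf and $b=\|q\|$. Then $\EE\|W_q\|^2=1-b^2$ and $\mathrm{Var}\|W_q\|^2\le2b^2$. If $q$ depends on $n$, with $nb\to\infty$ and $\|q\|_\infty=o(b)$, then $(\|W_q\|^2-1)/(\sqrt2\,b)$ converges in distribution to $\mathcal N(0,1)$.
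\end{lemma}

\noindent\textbf{Proof:} Let $Y_1,\dots,Y_n$ be the draws from $q$. Put $\xi_i=e_{Y_i}-q$, $D_{ij}=\ip{\xi_i}{\xi_j}$ and $Q_q=(2/n)\sum_{i<j}D_{ij}$. Since $\|\xi_i\|^2=1-b^2-2\ip{\xi_i}q$, we have for every $\kappa\ge0$
\begin{equation}\label{eq: decomp}
\|W_q+\kappa q\|^2=1+Q_q+2(\kappa-n^{-1/2})\ip{W_q}q+(\kappa^2-1)b^2.
\end{equation}
The terms of the Hoeffding decomposition
\begin{equation}\label{eq: hoeff}
\one_{\{Y_1=Y_2\}}=b^2+\ip{\xi_1}q+\ip{\xi_2}q+D_{12}
\end{equation}
are orthogonal. Hence $\sigma^2=\EE D_{12}^2$ and $v=\EE\ip{\xi_1}q^2$ satisfy $\sigma^2+2v=b^2-b^4$. With $\kappa=0$, \eqref{eq: decomp} gives the stated mean, and the variance $2(1-1/n)\sigma^2+4v/n\le2b^2$.

For the limit, put $h=\|q\|_\infty$. We have $b^2\le h=o(b)$ and $v\le hb^2$. Therefore $\sigma\sim b$ and $\|W_q\|^2=1+Q_q+o_P(b)$. By \citet[Theorem 2.1]{dJ87}, a degenerate $U$-statistic of order two, with a kernel that may depend on $n$, is asymptotically Gaussian if its standardized fourth moment tends to $3$. We have $|D_{12}|\le2$ and $\EE(D_{12}^2\mid Y_1)\le2h$. The covariance operator $\Gamma$ of $\xi_1$ has norm at most $h$, and $\mathrm{tr}\,\Gamma^2=\sigma^2$. Thus
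\begin{gather*}
\EE D_{12}^4\le4b^2,\qquad|\EE D_{12}^2D_{13}D_{23}|\le\EE D_{12}^2D_{13}^2\le2hb^2,\\
\EE D_{12}D_{23}D_{34}D_{41}=\mathrm{tr}\,\Gamma^4\le h^2b^2.
\end{gather*}
Products in which some index occurs only once have mean zero. The only remaining products in $Q_q^4$ are those of the form $D_{12}^2D_{34}^2$. Consequently,
$$\frac{\EE Q_q^4}{(\EE Q_q^2)^2}=3+O\Big(\frac1n+\frac1{n^2b^2}+\frac h{nb^2}+\frac{h^2}{b^2}\Big)\to3.$$
As $\EE Q_q^2\sim2b^2$, the proof is complete. \hfill$\Box$

\medskip
The next lemma uses piecewise affine approximation, a device familiar from risk bounds in convex regression, see \cite{GS15}.

\begin{lemma}\label{lem: expan}
Let $p_0$ be a pmf bounded by $h\le1$, and let $W=\sqrt n(p_n-p_0)$. Then
$$T_n^2=n\,d(p_0)^2+\|W\|^2+Z-R,$$
where $\EE Z^2\le4hn\,d(p_0)^2$, $R\ge0$ and $\EE R\le\min\{1,\,Chn^{1/5}\log^2(en/h)\}$. If $p_0$ is triangular, then $\EE R\le Ch\log(e/h)$.
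\end{lemma}

\noindent\textbf{Proof:} Let $f=\Pi p_0$, $Z=2\sqrt n\ip{p_0-f}W$ and $R=n\|p_n-f\|^2-T_n^2\ge0$. The identity and the bound on $Z$ are immediate. With $g=\sqrt n(\hat p_n-f)$, \eqref{eq: cone2} gives
\begin{equation}\label{eq: Rbound}
R=2\ip{\sqrt n(p_0-f)+W}g-\|g\|^2\le2\ip Wg-\|g\|^2\le\|W\|^2,
\end{equation}
whence $\EE R\le1$. If $p_0=\mathcal T_s$, then $g$ is convex on $[0,s)$ and on $[s,\infty)$. So $R\le\zeta^2$, with $\zeta$ given by Lemma \ref{lem: pieces} for two intervals.

In the general case, let $m=\lceil n^{1/5}\rceil$, $J=\lceil\log_2(n/h)\rceil$ and $u(k)=f(k)-f(k+1)$. The sequence $u$ is non-negative and non-increasing. For $0\le j<J$, we can therefore cut $[2^j,2^{j+1})$ into at most $2m$ intervals, on each of which $k$ varies by at most $2^j/m$ and $u(k)$ by at most $u(2^j)/m$. On such an interval, with left end $k_0$, put $\tilde f(k)=f(k_0)-(k-k_0)u(k_0)$. Then $|f-\tilde f|\le2^ju(2^j)/m^2$ there. Put also $\tilde f(0)=f(0)$, and $\tilde f=0$ on $[2^J,\infty)$.

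We have $2^{3j}u(2^j)^2\le8\sum_{2^{j-1}<k\le2^j}(k+1)^2u(k)^2$. Since $f$ has sum at most one, we also have $\sum_{k\ge2^J}f(k)^2\le f(2^J)\le2^{-J}$. Using \eqref{eq: hardy} and $\|f\|^2\le\|p_0\|^2\le h$, we obtain
$$a^2:=n\|f-\tilde f\|^2\le8nh/m^4+n2^{-J}\le9hn^{1/5}.$$
The sequence $g+\sqrt n(f-\tilde f)=\sqrt n(\hat p_n-\tilde f)$ is convex on each of at most $2mJ+2$ non-random intervals. By Lemma \ref{lem: pieces},
$$\ip Wg\le\zeta(\|g\|+a)+|Z'|,\qquad Z'=\sqrt n\ip W{f-\tilde f},$$
with $\EE\zeta^2\le Chn^{1/5}\log^2(en/h)$ and $\EE Z'^2\le ha^2$. By \eqref{eq: Rbound}, $R\le\zeta^2+2\zeta a+2|Z'|$. Hence $\EE R\le2\EE\zeta^2+2a^2+h$, which gives the result. \hfill$\Box$

\begin{lemma}\label{lem: crit}
Let $p_0$ be a pmf, possibly depending on $n$, and let $b=\|p_0\|$.
\begin{itemize}
\item[(a)] $\EE(t_{\alpha,n}^2-1)_+\le C_\alpha(b+1/n)$.
\item[(b)] If $nb\to\infty$ and $d(p_0)=o(b)$, then $\|\hat p_n-p_0\|=o_P(b)$, $\mu_n=o_P(b)$, and $\kappa_n\to\infty$ in probability.
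\item[(c)] If $nb\to\infty$, $\|p_0\|_\infty=o(b)$, $n\,d(p_0)^2=O(b)$, and $\EE R=o(b)$ in Lemma \ref{lem: expan}, then
$$\PP(T_n>t_{\alpha,n})\ge\Phi\Big(\frac{n\,d(p_0)^2}{\sqrt2\,b}-z_\alpha\Big)+o(1).$$
\end{itemize}
\end{lemma}

\noindent\textbf{Proof:} Let $\hat N=n\|\hat p_n\|$ and $\eta=\|A(p_n-p_0)\|$. By \eqref{eq: dom} and \eqref{eq: pert},
$$\EE\eta^2\le2b/n,\qquad\|\hat p_n\|\le b+\eta,\qquad\|\hat p_n-\Pi p_0\|^2\le(2b+\eta)\eta.$$
Hence $\EE\hat N\le2nb+1$. As $r(x)\le x/2+C_\alpha$, we have $N_+\le2\hat N+C_\alpha$. So (a) follows from the second term in \eqref{eq: t}.

Under the assumptions of (b), $\eta=o_P(b)$. Thus $\|\hat p_n-p_0\|=o_P(b)$, and $\hat N/(nb)\to1$ in probability. Since $|N_\pm-\hat N|\le r(2\hat N+C_\alpha)$, the same holds for $N_\pm/(nb)$. Therefore $\kappa_n\to\infty$ in probability, and $\mu_n/b=O_P\big((nb)^{-1/8}\log^{25/8}(nb)\big)=o_P(1)$.

The assumptions of (c) imply those of (b). So, in probability, $\|\hat p_n\|/b\to1$, $\|\hat p_n\|_\infty/b\to0$ and $\alpha_n\to\alpha$. We apply Lemma \ref{lem: norm} to $q=\hat p_n$, conditionally on the data and along almost surely convergent subsequences. With the last inequality in \eqref{eq: mono}, this gives
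$$t_{\alpha,n}^2\le c_n^*+\mu_n\le1+\sqrt2\,z_\alpha b+o_P(b).$$
On the other hand, $T_n^2=n\,d(p_0)^2+\|W\|^2+o_P(b)$ by Lemma \ref{lem: expan}. Lemma \ref{lem: norm} with $q=p_0$ now gives (c). \hfill$\Box$

\begin{lemma}\label{lem: 23}
Let $p$ range over a sequence of pmf's with $\|p\|_\infty\le h\to0$ and $d(p)=o(\sqrt h)$. Then $\|p\|^2\le(2/3+o(1))h$.
\end{lemma}

\noindent\textbf{Proof:} For $s\le t$ we have
$$\sum_{k\ge1}\varphi_s(k)\varphi_t(k)\le\int_0^s(s-x)(t-x)\,dx=\frac{s^2t}2-\frac{s^3}6\le\frac{s^2t+st^2}6.$$
Also $\varphi_s(0)=s$ and $\sum_k\varphi_t(k)\ge t^2/2$. By \eqref{eq: mixture}, every summable $g\in\K$ therefore satisfies
\begin{equation}\label{eq: 23}
\sum_{k\ge1}g(k)^2\le\frac23\,g(0)\sum_{k\ge0}g(k).
\end{equation}
Let $f=\Pi p$, fix $\varepsilon>0$ and put $k_0=\lfloor\varepsilon/h\rfloor$. Then
$$(k_0+1)f(k_0)^2\le\sum_{k\le k_0}f(k)^2\le\big(h\sqrt{k_0+1}+d(p)\big)^2=(\varepsilon+o(1))h,$$
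so that $f(k_0)\le(1+o(1))h$. Applying \eqref{eq: 23} to $g=f(k_0+\cdot)$ gives $\|f\|^2\le(2/3+\varepsilon+o(1))h$. The lemma follows, since $\|p\|^2=\|f\|^2+d(p)^2$ and $\varepsilon$ is arbitrary. \hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{theo: stab}:} Put $\delta=\|p-q\|$ and $B=\max\{\|p\|,\|q\|\}\le1$. As $p$ and $q$ are non-increasing pmf's, $\delta^2\le p(0)+q(0)-2p(0)q(0)\le1$. We will use repeatedly that
$$\sum_k|p(k)^2-q(k)^2|\le2\delta B.$$
Let $(X_i,Y_i)$ be i.i.d.\ copies of a maximal coupling $(X,Y)$ of $p$ and $q$. Thus $\PP(X=Y=k)=(p\wedge q)(k)$, $\PP(X=k\ne Y)=(p-q)_+(k)$ and $\PP(Y=k\ne X)=(q-p)_+(k)$. Set $u=W_p+\kappa p$ and $u'=W_q+\kappa q$. In view of \eqref{eq: cone1}, we compare first $\|u\|^2$ with $\|u'\|^2$, and then $\|\Pi u\|^2$ with $\|\Pi u'\|^2$.

By \eqref{eq: hoeff}, the kernel of $Q_p-Q_q$ is the degenerate part of $\one_{\{X_1=X_2\}}-\one_{\{Y_1=Y_2\}}$. It is an orthogonal projection of this difference, so
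$$\EE(Q_p-Q_q)^2\le2\,\EE\big(\one_{\{X_1=X_2\}}-\one_{\{Y_1=Y_2\}}\big)^2
\le2\big(\|p\|^2+\|q\|^2-2\|p\wedge q\|^2\big)\le4\delta B.$$
Next, separating the events $X=Y$ and $X\ne Y$,
\begin{align*}
\EE\big(\ip{W_p}p-\ip{W_q}q\big)^2&\le\EE\big(p(X)-q(Y)\big)^2\\
&\le\sum_k\big\{(p\wedge q)(p-q)^2+(p\vee q)^2|p-q|\big\}(k)\\
&\le\sum_k\big\{(p+q)|p-q|\big\}(k)\le2\delta B.
\end{align*}
Since $\kappa\ge1$ and $\delta B\le1$, \eqref{eq: decomp} yields
$$\EE\big|\|u\|^2-\|u'\|^2\big|\le(2+2\sqrt2\,\kappa+2\kappa^2)\sqrt{\delta B}\le7\kappa^2\sqrt{\delta B}.$$

For the projections, note that the sequences $Ae_j$ are non-negative. Hence
$$\EE\|A(W_p-W_q)\|^2\le\EE\|Ae_X-Ae_Y\|^2\le\EE\big[(\omega(X)+\omega(Y))\one_{\{X\ne Y\}}\big]=\ip\omega{|p-q|}\le2\delta.$$
By \eqref{eq: pert}, and because $\Pi$ is $1$-Lipschitz,
$$\big|\|\Pi u\|-\|\Pi u'\|\big|\le\|A(W_p-W_q)\|+\kappa\delta,\qquad
\|\Pi u\|+\|\Pi u'\|\le\|AW_p\|+\|AW_q\|+2\kappa B.$$
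The $L^2$ norms of the two right-hand sides are at most $(\sqrt2+\kappa)\sqrt\delta$ and, by \eqref{eq: dom}, $2(\sqrt2+\kappa)\sqrt B$. The Cauchy--Schwarz inequality gives $\EE\big|\|\Pi u\|^2-\|\Pi u'\|^2\big|\le12\kappa^2\sqrt{\delta B}$. Adding the two bounds proves the theorem. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: level}:} We first prove \eqref{eq: sandwich}. For this step the data are fixed, so that $\hat p_n$, $N_\pm$, $\kappa_n$, $\mu_n$ and $c_n^*$ are constants, and probabilities refer to new samples. Let $q\in\mathcal R_n$ and $N=n\|q\|$. By \eqref{eq: pert}, $\big|N-n\|\hat p_n\|\big|\le r(N)$. Therefore $N_-\le N\le N_+$, and $\beta_n(q)\le\alpha/(3\kappa_n)\le\alpha/3$. Using \eqref{eq: pert} again,
$$\max\{\|q\|,\|\hat p_n\|\}\le N_+/n,\qquad\|\hat p_n-q\|^2\le2N_+r(N_+)/n^2.$$
As $20\cdot2^{1/4}\le24$, Theorem \ref{theo: stab} provides a coupling such that
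\begin{equation}\label{eq: couple}
\EE\,|U_n(q,\kappa_n)-U_n(\hat p_n,\kappa_n)|\le\frac{\alpha\mu_n}{3\kappa_n}.
\end{equation}
By \eqref{eq: mono} and Markov's inequality,
$$\PP\big(U_n(q,\sqrt n)>c_n^*+\mu_n\big)\le\PP\big(U_n(q,\kappa_n)>c_n^*+\mu_n\big)
\le\alpha_n+\frac\alpha{3\kappa_n}\le\alpha-\beta_n(q).$$
By \eqref{eq: mono}, Lemma \ref{lem: norm} and Chebyshev's inequality,
$$\PP\big(U_n(q,\sqrt n)>1+\sqrt{3/\alpha}\;N_+/n\big)\le2\alpha/3\le\alpha-\beta_n(q).$$
Both terms in \eqref{eq: t} are thus at least $c_n(q)$, which proves \eqref{eq: sandwich}.

Now let the data be drawn from $p_0\in\C$, and put $N=n\|p_0\|$. By \eqref{eq: dom} and Markov's inequality,
\begin{equation}\label{eq: cover}
\PP(p_0\notin\mathcal R_n)\le2N/r(N)^2=\beta_n(p_0).
\end{equation}
The number $c_n(p_0)$ is not random, so \eqref{eq: sandwich} gives
$$\PP(T_n>t_{\alpha,n})\le\PP(p_0\notin\mathcal R_n)+\PP\big(T_n^2>c_n(p_0)\big)\le\alpha,$$
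as required. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: exact}:} (i) The limit of $T_n$ is found by the usual tangent cone argument, see \cite{FS19}. By the central limit theorem in Hilbert spaces, $W_{p_0}$ converges in distribution in $\ell_2$ to a centered Gaussian element $g_0$. The convex sets $\K-\kappa p_0$ increase with $\kappa\ge0$. Let $\K_0$ be the closure of their union, and $T_0$ the distance from $g_0$ to $\K_0$. The $1$-Lipschitz maps $w\mapsto d(w+\kappa p_0)$ decrease to the distance to $\K_0$, hence converge uniformly on compact sets. Therefore
\begin{equation}\label{eq: limit}
U_n(p_0,\kappa)\stackrel d\longrightarrow T_0^2\qquad\mbox{as }\min\{n,\kappa\}\to\infty.
\end{equation}
In particular, $T_n\stackrel d\longrightarrow T_0$.

Let $F$ be the distribution function of $T_0$, and $k$ the point in the statement. Every $g\in\K_0$ has $\Delta g(k)\ge0$, so $T_0\ge-\Delta g_0(k)/\sqrt6$. The variable $\Delta g_0(k)$ is centered Gaussian with variance $6p_0(k)>0$. Hence $F(0)\le1/2$, and $F<1$ everywhere. For $t>0$ we have $F(t)\ge\PP(\|g_0\|\le t)>0$. We now argue as in Lemma 5.3 of \cite{BDK18}. Gaussian measures are log-concave \citep{B74} and the distance to $\K_0$ is a convex function, so $\log F$ is concave on $(0,\infty)$. It is negative and tends to zero at infinity, so it is continuous and strictly increasing on $(0,\infty)$. Since $\alpha<1/2$, there is a unique $\tau>0$ with $F(\tau)=1-\alpha$.

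By Lemma \ref{lem: crit}(b), $\kappa_n\to\infty$, $\alpha_n\to\alpha$ and $\mu_n\to0$ in probability. As $\beta_n(p_0)\to0$, \eqref{eq: cover} shows that $p_0\in\mathcal R_n$ with probability tending to one. On this event \eqref{eq: couple} holds with $q=p_0$. Together with \eqref{eq: limit}, this shows that the conditional law of $U_n(\hat p_n,\kappa_n)$ converges weakly, in probability, to the law of $T_0^2$. So $c_n^*\to\tau^2$ in probability. By \eqref{eq: limit} we also have $c_n(p_0)\to\tau^2$. Since $c_n(p_0)\le t_{\alpha,n}^2\le c_n^*+\mu_n$ whenever $p_0\in\mathcal R_n$, we conclude that
\begin{equation}\label{eq: tau}
t_{\alpha,n}\to\tau\quad\mbox{in probability.}
\end{equation}
The rejection probability thus tends to $1-F(\tau)=\alpha$.

(ii) Passing to subsequences, we may assume that $s_n$ is constant or tends to infinity. The first case is covered by (i), with $k=1$. In the second, $\|p_0\|_\infty\sim2/s_n$ and $\|p_0\|^2\sim4/(3s_n)$. Also $\EE R=O(s_n^{-1}\log s_n)$ by Lemma \ref{lem: expan}. Lemma \ref{lem: crit}(c) applies and shows that the rejection probability is at least $\alpha+o(1)$. It is at most $\alpha$ by Theorem \ref{theo: level}. \hfill$\Box$

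\medskip
\noindent\textbf{Proof of Theorem \ref{theo: rate}:} (i) Let $p_0\in\mathcal P(h,\rho)$, $b=\|p_0\|\le\sqrt h$ and $y=n\,d(p_0)^2\ge n\rho^2$. By Lemma \ref{lem: expan}, the event $T_n\le t_{\alpha,n}$ implies
$$y\le|Z|+\big|\|W\|^2-1\big|+R+(t_{\alpha,n}^2-1)_+.$$
Markov's inequality and Lemmas \ref{lem: norm}, \ref{lem: expan} and \ref{lem: crit}(a) give
\begin{equation}\label{eq: typeII}
\PP(T_n\le t_{\alpha,n})\le2\sqrt{h/y}+\big\{C_\alpha(b+1/n)+\EE R\big\}/y.
\end{equation}
For $n\ge2$ and $h\ge n^{-2}$, we have $1/n\le\sqrt h$ and $\log(en/h)\le C\log n$. This proves (i).

Both lower bounds use Poissonization. Suppose that we observe independent Poisson counts $M_k$ with means $n'\lambda(k)$, where $\lambda\ge0$ has a finite sum $\Lambda>0$. Given their total $M$, the counted points, put in random order, are i.i.d.\ with pmf $\lambda/\Lambda$. Given a test based on $n$ observations, apply it to the first $n$ points if $M\ge n$, and accept otherwise. Its rejection probability changes by at most $\PP(M<n)$. It is therefore enough to prove the bounds in the Poisson model, provided that $\PP(M<n)\to0$.

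\smallskip
(ii) We use a prior with random signs, following the method of \cite{IS03}. As $\pi_n^*$ is non-decreasing in $\rho$, we may assume $x>0$. Fix $\eta>0$, and let $q=\mathcal T_s$ with $s=\lceil2(1+\eta)/h\rceil$. Then $q\le h/(1+\eta)$ and $\|q\|^2\sim2h/\{3(1+\eta)\}$. Put $\varepsilon=(1+\eta)\rho/\|q\|$, so that $\varepsilon^2=O(1/(n\sqrt h))\to0$. With independent uniform signs $\theta_k$, define
$$v(k)=\theta_kq(k),\qquad\lambda=q+\varepsilon v,\qquad n'=n+n^{2/3}.$$
We have $\Lambda=1+O_P(\rho)=1+o_P(n^{-1/2})$. So $\PP(M<n)\to0$, both under this prior and under $\lambda=q$. Moreover, $\lambda/\Lambda\le h$ with probability tending to one.

The sequence $v/\sqrt h$ is dominated by $q$. For $f\in\K$, the sequence $(f-q)/\varepsilon$ is convex on $[0,s)$ and on $[s,\infty)$. Lemma \ref{lem: pieces} then gives
$$d(\lambda)^2\ge\varepsilon^2\big(\|q\|^2-h\zeta^2\big)=(1+\eta)^2\rho^2(1-o_P(1)).$$
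Hence $\lambda/\Lambda\in\mathcal P(h,\rho)$ with probability tending to one.

The likelihood ratio of the mixture with respect to the model $\lambda=q$ is $\prod_{k<s}L_k$, where
$$L_k=\frac12\sum_{\theta=\pm1}(1+\varepsilon\theta)^{M_k}e^{-\varepsilon\theta n'q(k)}.$$
Under $q$, the $L_k$ are independent with mean one. Put $y_k=\varepsilon^2n'q(k)$. Then
$$\max_ky_k=O(\sqrt h)\to0,\qquad\frac12\sum_ky_k^2\to\sigma^2:=\frac34(1+\eta)^5x^2.$$
Let $\theta_1',\dots,\theta_4'$ be independent uniform signs. For $j\le4$, the Poisson generating function gives
\begin{align*}
\EE L_k^j&=\EE\exp\Big(y_k\sum_{S\subset\{1,\dots,j\},\,|S|\ge2}\varepsilon^{|S|-2}\prod_{i\in S}\theta_i'\Big)\\
&=1+\frac{y_k^2}2\Big\{\binom j2+\varepsilon^2\binom j3+\varepsilon^4\binom j4\Big\}+O(y_k^3).
\end{align*}
So $\EE(L_k-1)^2=y_k^2/2+O(y_k^3)$ and $\EE(L_k-1)^4=\varepsilon^4y_k^2/2+O(y_k^3)$. The variances thus add up to $\sigma^2+o(1)$, and the fourth moments to $o(1)$. By Lyapunov's theorem, $\sum_k(L_k-1)\stackrel d\longrightarrow\mathcal N(0,\sigma^2)$. Also $\sum_k(L_k-1)^2\to\sigma^2$ and $\max_k|L_k-1|\to0$ in probability. Hence $\sum_k\log L_k\stackrel d\longrightarrow\mathcal N(-\sigma^2/2,\sigma^2)$. By Le Cam's third lemma and the Neyman--Pearson lemma, a test with level $\alpha$ at $q$ has power at most $\Phi(\sigma-z_\alpha)+o(1)$ against the mixture. Letting $\eta\to0$ proves (ii).

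\smallskip
(iii) We use two priors with matching moments. This method was applied to the orthant by \cite{BCG18}, and to monotone and log-concave pmf's by \cite{CKZ23}. Let $m=\lceil n^{1/5}\rceil$, $l=\lceil5/(hm)\rceil$ and $L=\lceil\log n\rceil$. Let $G$ be the function on $[0,\infty)$ that interpolates $(2m-t)_+^2$ linearly between the integers, and let $\psi_i(t)=(1/2-|t-i+1/2|)_+$. For $\theta\in[-1,1]^m$, define
$$\lambda_\theta(k)=\frac1{lm^3}\Big(G-\sum_{i=1}^m\theta_i\psi_i\Big)\Big(\frac k{2l}\Big),\qquad k\in\NN.$$
The function $G-\sum_i\theta_i\psi_i$ lies between $0$ and $5m^2$, is at least $m^2/2$ on $[0,m]$, and vanishes on $[2m,\infty)$. So the sum $\Lambda_\theta$ of $\lambda_\theta$ belongs to $[1,20]$, and the pmf $p_\theta=\lambda_\theta/\Lambda_\theta$ is bounded by $5/(lm)\le h$. The slope of $G$ increases by $2$ at each of the points $1,\dots,m$. The slope of $-\theta_i\psi_i$ changes by $-\theta_i$, $2\theta_i$ and $-\theta_i$ at $i-1$, $i-1/2$ and $i$. Hence $p_\theta\in\C$ for all $\theta\in[0,1]^m$.

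Let $J+L$ be binomial with parameters $2L$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $(J^2-1)/L^2$ given that $J$ is odd and given that $J$ is even, respectively. We have $\EE[(-1)^JP(J)]=0$ for every polynomial $P$ of degree less than $2L$. So both parities have probability $1/2$, and $\nu_0$ and $\nu_1$ have the same moments up to order $L-1$. The law $\nu_0$ is carried by $[0,1]$. The law $\nu_1$ is carried by $[-1,1]$ and puts mass $2\binom{2L}L4^{-L}\ge L^{-1/2}$ at $-L^{-2}$.

Take $n'=2n$, so that $\PP(M<n)\to0$ uniformly in $\theta$. The coordinate $\theta_i$ affects only the counts with $2l(i-1)<k<2li$. Let $\mathcal L_t$ be the likelihood ratio of these counts for $\theta_i=t$ with respect to $\theta_i=0$. Under $\theta_i=0$, we have $\EE\mathcal L_t\mathcal L_{t'}=\exp(tt'I)$, where
$$I=\frac{2n}{lm^3}\sum_{2l(i-1)<k<2li}\frac{\psi_i^2}G\Big(\frac k{2l}\Big)\le\frac n{m^5}\le1.$$
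Consequently,
$$\EE\Big(\int\mathcal L_t\,d(\nu_0-\nu_1)(t)\Big)^2=\sum_{j\ge L}\frac{I^j}{j!}\Big(\int t^j\,d(\nu_0-\nu_1)(t)\Big)^2\le\frac8{L!}.$$
The total variation distance between the mixtures over $\nu_0^{\otimes m}$ and over $\nu_1^{\otimes m}$ is thus at most $m\sqrt{2/L!}$, which tends to zero.

It remains to bound $d(p_\theta)$ from below under $\nu_1^{\otimes m}$. With probability tending to one, at least $m/(2\sqrt L)$ indices $i$ have $\theta_i=-L^{-2}$. For such an $i$, put $k_i=l(2i-1)$. For each integer $0\le j\le l/4$, consider the linear form
$$g\mapsto g(k_i-j)+g(k_i+j)-g(k_i-l+j)-g(k_i+l-j).$$
It is non-positive on $\K$. Its value at $\lambda_\theta$ is $(1-2j/l)w\ge w/2$, where $w=1/(L^2lm^3)$. So for any $f\in\K$, the four corresponding values of $(\lambda_\theta-f)^2$ add up to at least $w^2/16$. There are at least $l/4$ values of $j$, and each integer is used at most twice over all pairs $(i,j)$. Therefore
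$$n\,d(p_\theta)^2\ge\frac{c\,nmlw^2}{\sqrt L}=\frac{c\,n}{L^{9/2}lm^5}\ge\frac{c\min\{1,hn^{1/5}\}}{L^{9/2}}.$$
This exceeds $n\rho^2$ for large $n$. So $p_\theta\in\mathcal P(h,\rho)$ with $\nu_1^{\otimes m}$-probability tending to one, and $\limsup\pi_n^*\le\alpha$. The test that rejects with probability $\alpha$ whatever the data shows that $\pi_n^*\ge\alpha$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo: sharp}:} Recall that $\pi_n\le\pi_n^*$. By Theorem \ref{theo: rate}(ii), it is enough to show that the power of our test is at least $\Phi(\sqrt3\,x/2-z_\alpha)+o(1)$ along any sequence $p_0\in\mathcal P(h,\rho)$. Put $b=\|p_0\|\le\sqrt h$ and $y=n\,d(p_0)^2\ge(x+o(1))\sqrt h$. By Lemma \ref{lem: expan} and the assumption on $h$, the quantities $h$, $1/n$ and $\EE R$ are all $o(\sqrt h)$.

Passing to subsequences, we may assume that $y/b$ tends to infinity or is bounded. In the first case the power tends to one, by \eqref{eq: typeII}. In the second, $b$ and $y$ are both of exact order $\sqrt h$, so Lemma \ref{lem: crit}(c) applies. Moreover, $d(p_0)^2=y/n=o(h)$, so Lemma \ref{lem: 23} gives $b^2\le(2/3+o(1))h$. Hence $y/(\sqrt2\,b)\ge\sqrt3\,x/2+o(1)$, and the theorem follows. \hfill$\Box$

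\medskip
\noindent\textbf{Proof of Theorem \ref{theo: comp}:} (i) Let $\{0,\dots,S\}$ be the support of $p_0$. If $\Delta p_0(k)>0$ for all $1\le k\le S$, then $p_n$ is convex with probability tending to one. On that event $T_n=0$, and both tests accept. Otherwise, we are in case (i) of Theorem \ref{theo: exact}. By Theorems 1.1 and 2.1 of \cite{BDK18}, the conditional law of the distance from $g_n$ to $\K_n$ converges weakly, in probability, to the limiting law of $T_n$. So their critical value tends to $\tau$ in probability, as does ours by \eqref{eq: tau}. Since $F$ is continuous at $\tau$, the probability that $T_n$ lies between the two critical values tends to zero. By the definition of contiguity, it also tends to zero under contiguous alternatives.

(ii) Here $\|p_0\|^2\le\|p_0\|_\infty=o(1/n)$, so Lemmas \ref{lem: norm} and \ref{lem: expan} give $T_n^2\le1+o_P(n^{-1/2})$. Let $j=\lceil\log n\rceil$. The probability that some value is observed at least $j$ times is at most $\binom nj\|p_0\|_\infty^{j-1}$, which is at most $n/j!=o(1)$ for large $n$. We may therefore fix samples with $\|p_n\|_\infty\le h_n:=(\log n)/n$. For such samples, the eigenvalues of $\Gamma_n$ are at most $h_n$, and
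$$\mathrm{tr}\,\Gamma_n\ge1-h_n,\qquad\mathrm{tr}\,\Gamma_n^2\ge(1-2h_n)\|p_n\|^2\ge(1-2h_n)/n.$$
By Lyapunov's theorem, $\|g_n\|^2$ is asymptotically Gaussian, with mean at least $1-h_n$ and variance at least $(2+o(1))/n$.

By \eqref{eq: mixture}, $\sum_kk(k+1)\Delta\hat p_n(k)=2$. So $\Delta\hat p_n(k)>v_n$ forces $k\le(2/v_n)^{1/2}=o(n^{1/4})$. The elements of $\K_n$, completed with zeros, are thus convex on each interval of a partition of $\NN$ into $O(n^{1/4})$ intervals. Given the data, $g_n$ is dominated by $p_n$. By Lemma \ref{lem: pieces}, the squared distance from $g_n$ to $\K_n$ is at least $\|g_n\|^2-\zeta^2$, with $\EE\zeta^2=O(n^{-3/4}\log^2n)=o(n^{-1/2})$. Since $z_\alpha>0$, the squared critical value of either Gaussian test exceeds $1+z_\alpha n^{-1/2}$ for large $n$. The rejection probability therefore tends to zero. \hfill$\Box$

\end{document}
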